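# The Price of Noise for Continuous Learning Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magdon-Ismail, Nicholson and Abu-Mostafa showed that a learning system which is both continuous and unbiased can be used on $N$ noisy examples at a price of $\mathcal C_1\sigma^2/N+\epsilon$ in test error. We remove the assumption of unbiasedness. When the input distribution is known, we also determine the best $\mathcal C_1$ up to an absolute factor, and make $\epsilon$ quadratic instead of linear in the local variation of the target. For targets of smoothness $\beta$ in $d$ dimensions, the optimal price is then of order $N^{-2\beta/(2\beta+d)}$. When the input distribution is unknown, the optimal price is unchanged for $d<2\beta$ and is of order $N^{-\beta/d}$ for $d>2\beta$. The learning model need not be convex, the output always belongs to it, and the noise needs only finite variance.

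**Keywords:** Learning, Noise, Stability, Test Error, Nonconvex Models, Chaining, Lower Bounds.

## 1 Introduction

A forecaster who works with financial data seldom has a free choice of predictor. The model and its training procedure are usually fixed beforehand, and the data on which they must run are very noisy. How much worse must such a system perform than it would on clean data?

Magdon-Ismail, Nicholson and Abu-Mostafa [1] gave an answer that applies to any model, provided that the training procedure is continuous and unbiased. Continuity is a mild requirement. Unbiasedness is a severe one, and they note that without it their argument gives a loss of order $1/\sqrt N$ instead of $1/N$.

In this paper we show that continuity is enough. Among the plausible ways of cleaning the data, we choose one on which the system itself does well. The first-order effect of the cleaning error then cancels. We find the order of what remains and show that no method can do better.

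Section 2 recalls the earlier theorem and the questions it leaves. Section 3 states the main results, and section 4 applies them to smooth targets. Section 5 compares them with related work. Technical definitions and all proofs are in the appendix.

## 2 Learning from Cleaned Data

The main theorem of [1] says that, for every $\epsilon>0$, a continuous and unbiased system can be used to attain expected test errors

$$\mathcal E_N(\sigma)<\mathcal E_N(0)+\frac{\mathcal C_1\sigma^2}{N}+\epsilon+O(N^{-2}),\qquad \mathcal E_N(0)<E_0+\frac{\mathcal C_2}{N}+\epsilon+o(N^{-1}).\tag{1}$$

Here $\sigma^2$ is the average noise variance and $E_0$ is the limiting noiseless error. The method is to divide the input space into cells, replace each label by its cell average, and run the system once. Suppose the cells have probabilities $P_j$, the target varies by at most $\omega$ on each, and $L$ is the continuity constant. The proof then gives $\mathcal C_1=2L^2\sum_j1/P_j$, with $\epsilon$ of order $\omega$.

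Unbiasedness asks that zero-mean label noise leave the mean output unchanged. If this holds at every data set, then two-valued noise in a single label shows that the output is affine in that label. A bounded affine function is constant, so an unbiased system with a bounded model must ignore its labels.

This leaves three questions. Does the $1/N$ term survive without unbiasedness? What is the true size of $\mathcal C_1$? What rate of convergence lies behind $\epsilon$?

## 3 The Price of Noise

### 3.1 The Learning Setup

The data are $N$ independent examples $(x_i,y_i)$. Each $x_i$ has distribution $F$, and

$$y_i=f(x_i)+\epsilon_i,\qquad \mathbb E[\epsilon_i\mid x_i]=0,\qquad \mathbb E[\epsilon_i^2\mid x_i]\le\sigma_i^2,\qquad \frac1N\sum_i\sigma_i^2\le\sigma^2 .$$

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(F)$. The test error of a hypothesis $g$ is $\|g-f\|^2$.

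A learning system consists of a model $\mathcal H\subset L^2(F)$ and an algorithm $\mathcal A$. Given inputs $z=(z_1,\dots,z_n)$ and labels $u\in\mathbb R^n$, the algorithm returns $\mathcal A(z,u)\in\mathcal H$.

**Definition 3.1** *A learning system is $L$-continuous if, for almost every $z$ and all $u,u'$,*
$$\|\mathcal A(z,u)-\mathcal A(z,u')\|\le L\,|u-u'|_\infty .$$

This is the continuity condition of [1] restricted to changes of the labels, so it is a weaker assumption. For example, take a fixed number of projected gradient steps on the mean squared error of a smooth network, with bounded weights, bounded inputs and clipped labels. This is a composition of Lipschitz maps, and it is $L$-continuous with $L$ independent of $n$.

From now on $z$ consists of $n$ independent draws from $F$, independent of the data. Our benchmark is the noiseless performance
$$\mathcal E_n(0)=\mathbb E\|\mathcal A(z,f(z))-f\|^2 .$$
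A *rule* sees the noisy data and the unlabelled inputs $z$. It may run $\mathcal A$ repeatedly, and it must output $\mathcal A(z,u)$ for labels $u$ of its choice. We denote its expected test error by $\tilde{\mathcal E}_N(\sigma)$ and call $\tilde{\mathcal E}_N(\sigma)-\mathcal E_n(0)$ its *price*. A rule that knows $F$ can draw $z$ itself. Otherwise $z$ can be obtained by setting aside $n$ examples.

The restriction on the output is essential. An unrestricted estimator could disregard $\mathcal H$ and estimate $f$ directly.

### 3.2 Performance of a Continuous System

Let $\hat f$ be any estimate of $f$. Running $\mathcal A$ on the labels $\hat f(z)$ can cost an amount proportional to the error of $\hat f$. Allowing the labels to move reduces the cost to the square of that error.

**Proposition 3.2** *Let the system be $L$-continuous, and let $\hat u$ minimize*
$$\|\mathcal A(z,u)-\hat f\|^2+L\,|u-\hat f(z)|_\infty^2 .$$
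*Then for every $f$,*
$$\|\mathcal A(z,\hat u)-f\|^2\le\|\mathcal A(z,f(z))-f\|^2+L\big(|\hat f(z)-f(z)|_\infty+\|\hat f-f\|\big)^2 .$$

This already dispenses with unbiasedness. It pays for the largest error among all the labels, however, and the optimal rule avoids that.

Partition the input space into cells with probabilities $0<P_1\le\dots\le P_m$, discarding cells of probability zero. Define
$$\Gamma(P)=\sum_{j=1}^m\frac{\sqrt j-\sqrt{j-1}}{\sqrt{P_j}} .$$
We have $m\le\Gamma(P)\le1/P_1$, and $\Gamma(P)=m$ for equally likely cells. The rules in the next theorem may use the partition and the numbers $L,B,\omega,\sigma$.

**Theorem 3.3** *There is an absolute constant $c$ with the following property. Let the system be $L$-continuous, let $|f|\le B$, and let $f$ vary by at most $\omega>0$ on each cell. Let $n\ge1$ and $N\ge7/P_1$.*

*(a) A rule that knows $F$ attains*
$$\tilde{\mathcal E}_N(\sigma)\le\mathcal E_n(0)+cL\left(\frac{\sigma^2\,\Gamma(P)}{N}+\omega^2\right)+R_N,\tag{2}$$
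*where $R_N=4LB\big(LB+\sqrt{\mathcal E_n(0)}\big)\,m\,e^{-NP_1/104}$.*

*(b) Suppose $|g|\le B$ for all $g\in\mathcal H$. A rule that knows nothing of $F$ except lower bounds $0<p_j\le P_j$ attains*
$$\tilde{\mathcal E}_N(\sigma)\le\mathcal E_n(0)+cL\left(\frac{(\sigma^2+B^2)\,\Gamma(p)}{N}+B\omega\right).$$

For a continuous target on a compact set, $\omega$ can be made as small as we please. With $n=N$, (2) then gives the first bound of (1), with an exponentially small remainder. If $\mathcal E_n(0)\to E_0$, taking $n$ large gives the second. For $m$ equally likely cells, $\mathcal C_1$ goes from $2L^2m^2$ to $cLm$, and $\epsilon$ goes from order $\omega$ to order $\omega^2$. If the target is constant on cells, as any target is when the cells are single points, we may take $\omega^2=\sigma^2/N$, and $\epsilon$ disappears.

### 3.3 Limits on Performance

The coefficient of $\sigma^2/N$ in (2) is optimal for every choice of cell probabilities.

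**Theorem 3.4** *Suppose the indicators of the cells do not span $L^2(F)$. Let $n,N\ge2/P_1$, and let the noise be Gaussian with variance $\sigma^2$. There is an $L$-continuous system for which every procedure with output in $\mathcal H$ satisfies*
$$\tilde{\mathcal E}_N(\sigma)\ge\mathcal E_n(0)+\frac{L\sigma^2\,\Gamma(P)}{128N}$$
*for some target that is constant on cells and bounded by $\sigma$.*

Our rules run $\mathcal A$ many times. This is unavoidable when $\mathcal A$ is a black box.

**Proposition 3.5** *In the setting of theorem 3.4, let the cells be equally likely, $n\ge m\log(4m)$ and $N\ge L^2\sigma^2$. Suppose a rule learns about $\mathcal A$ only through at most $K$ runs, counting the final one. For some $L$-continuous system and some target constant on cells, its price is at least*
$$\frac{L\sigma}{16\,\lceil(4K)^{1/m}\rceil\sqrt N}.$$

Thus the order $1/\sqrt N$ noted in [1] cannot be improved with any bounded number of runs.

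## 4 Application to Smooth Targets

Fix $d$ and positive numbers $\beta,L,\sigma$, and take $n=N$. Let $F$ have a density between $1/2$ and $2$ on $[0,1]^d$. Let $f$ belong to the Hölder ball $\mathcal T_\beta$ of definition A.4.

Consider systems whose hypotheses are bounded by 1 and which are $L$-continuous for all such $F$. The optimal price of noise is
$$\Pi_N=\sup_{\text{systems}}\ \inf_{\text{rules}}\ \sup_{F,\,f,\,\text{noise}}\big[\tilde{\mathcal E}_N(\sigma)-\mathcal E_N(0)\big].$$

**Theorem 4.1** *As $N\to\infty$, the following hold with constants depending only on $d,\beta,L,\sigma$.*

*(a) If the rule is told $F$, then $\Pi_N\asymp N^{-2\beta/(2\beta+d)}$.*

*(b) If it is not, then $\Pi_N\asymp N^{-2\beta/(2\beta+d)}$ for $d<2\beta$, and $\Pi_N\asymp N^{-\beta/d}$ for $d>2\beta$. For $d=2\beta$, we have $N^{-1/2}\lesssim\Pi_N\lesssim N^{-1/2}\log N$.*

In particular, no bound of order $1/N$ holds uniformly over $\mathcal T_\beta$. Table 1 compares part (a) with what earlier methods give.

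| Method | Bound on the price |
|---|---|
| Proof in [1] with the best cell size (unbiased systems, $\beta\le1$) | $N^{-\beta/(\beta+2d)}$ |
| Optimal sup-norm estimate [2], followed by one run | $(\log N/N)^{\beta/(2\beta+d)}$ |
| Selection among the outputs of $\mathcal A$ by global chaining ($d\ne2\beta$) | $N^{-1/2}+N^{-\beta/d}$ |
| Theorem 4.1(a) | $N^{-2\beta/(2\beta+d)}$ |

Table 1: *Bounds on the price of noise for targets of smoothness $\beta$.*

## 5 Conclusion

Theorem 3.3 obtains the conclusion of [1] from continuity alone. Theorems 3.4 and 4.1 identify the optimal constant and the optimal rates.

Most later work compares a learner with the best hypothesis in $\mathcal H$. For outputs in $\mathcal H$, fast rates then come from convexity (Lee, Bartlett and Williamson [3]), from the position of the target relative to the model (Mendelson [4]), or from quadratic growth of the risk (Zekhnini, Escande and Iutzeler [5]). Foster and Syrgkanis [6] obtain errors of second order in a preliminary estimate, and their fast rates also assume first-order optimality and curvature. Without such conditions, choosing between just two hypotheses can cost $1/\sqrt N$. Aggregation avoids this by leaving the model [7], [8]; see [9] for a recent account.

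Our benchmark is that of [1], the noiseless output of the given algorithm. For this benchmark, continuity replaces all of these geometric conditions, and we know of no earlier result of this kind. The two exponents in theorem 4.1 also occur in Rakhlin, Sridharan and Tsybakov [8], as the risk and the regret of unrestricted estimators. For $d\ge2\beta$, the upper bound in theorem 4.1(b) needs only global chaining, and our contribution there is the lower bound.

Several tools are borrowed. Lemma B.1 is a variant of Catoni's estimator [10]. Chaining with code lengths follows Audibert and Bousquet [11], and estimating each link robustly follows Bartl and Mendelson [12]. The lower bounds use Assouad's method [13].

Some questions remain. The optimal rules use bounds on the noise and the smoothness, and a logarithm is unresolved in theorem 4.1(b) at $d=2\beta$. The lower bounds are worst-case statements at each $N$ for the systems of definition 3.1. They leave room for a particular system or target to do better.

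## Appendix

## A Definitions

We assume that $\mathcal A(z,u)(x)$ is jointly measurable, and we choose minimizers measurably. To *clip* a number at $B$ is to project it onto $[-B,B]$. We write $[t]$ for $t$ rounded toward zero, coordinatewise for vectors.

**Definition A.1** *For a positive vector $a$ with decreasing rearrangement $a_{(1)}\ge\dots\ge a_{(m)}$, put*
$$\|a\|_*=\sum_j(\sqrt j-\sqrt{j-1})\,a_{(j)}=\int_0^\infty\sqrt{\#\{j:a_j>t\}}\,dt .$$
*For any positive vector $p$, put $\Gamma(p)=\|(p_j^{-1/2})_j\|_*$.*

Writing $a=\int_0^\infty\mathbf 1\{a>t\}\,dt$ and using the triangle inequality gives $|a|_2\le\|a\|_*$. Also $\|a\|_*\le\sqrt m\,|a|_\infty$. Since $\sum_j1/P_j\ge m^2$ and $m\le1/P_1$, it follows that $m\le\Gamma(P)\le1/P_1$.

If $m_k=\#\{j:2^k\le a_j<2^{k+1}\}$ for $k\in\mathbb Z$, then
$$\tfrac12\sum_k2^k\sqrt{m_k}\le\|a\|_*\le2\sum_k2^k\sqrt{m_k}.\tag{3}$$
The left inequality holds because the integrand is at least $\sqrt{m_k}$ on $[2^{k-1},2^k)$. The right one follows from subadditivity of the square root.

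**Definition A.2** *An interpolation scheme of accuracy $\omega>0$ for a class $\mathcal T$ consists of points $\xi_1,\dots,\xi_m$, functions $\phi_1,\dots,\phi_m$ and a number $\Lambda\ge1$ such that $\sum_j|\phi_j|\le\Lambda$ and*
$$\Big\|f-\sum_jf(\xi_j)\phi_j\Big\|_\infty\le\omega\qquad(f\in\mathcal T).$$
*We write $M(t)$ for the least size of a subset of $\mathcal T$ that is a $t$-net of $\mathcal T$ in the sup norm.*

**Definition A.3** *A batch is a set of $N_0$ examples whose $\sigma_i^2$ average at most $\sigma_0^2$. A pilot of accuracy $a$, where all $a_j\ge\omega$, maps a batch to $\theta\in\mathbb R^m$ so that $\mathbb E(\theta_j-f(\xi_j))^2\le a_j^2$ for all $j$ and all $f\in\mathcal T$.*

For $N\ge7$ the data contain seven disjoint batches, with $N_0=\lfloor N/7\rfloor\ge N/13$ and $\sigma_0^2=13\sigma^2$.

**Definition A.4** *Let $q=\lceil\beta\rceil-1$. The class $\mathcal T_\beta$ consists of the functions on $[0,1]^d$ whose derivatives of orders $0,\dots,q$ are bounded by 1, and whose derivatives of order $q$ are $(\beta-q)$-Hölder with constant 1.*

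We use two standard facts. The Kolmogorov–Tikhomirov bound gives $\log M(t)\lesssim t^{-d/\beta}$ for $\mathcal T_\beta$ [14, Theorem 2.7.1]. Pinsker's inequality bounds total variation by $\sqrt{\mathrm{KL}/2}$, where KL is the Kullback–Leibler divergence [13].

## B Proofs of Results

For any $g,g_0,\hat f,f\in L^2(F)$,
$$\|g-f\|^2-\|g_0-f\|^2=\|g-\hat f\|^2-\|g_0-\hat f\|^2+2(g-g_0,\hat f-f).\tag{4}$$
In the upper bounds, $g_0$ denotes $\mathcal A(z,f(z))$.

PROOF OF PROPOSITION 3.2: The objective is continuous and tends to infinity with $|u|_\infty$, so $\hat u$ exists. Put $g=\mathcal A(z,\hat u)$ and
$$a=|\hat f(z)-f(z)|_\infty,\qquad b=\|\hat f-f\|,\qquad t=|\hat u-\hat f(z)|_\infty .$$
Minimality gives $\|g-\hat f\|^2-\|g_0-\hat f\|^2\le La^2-Lt^2$. Continuity gives $\|g-g_0\|\le L(t+a)$. Hence (4) is at most
$$L(a^2-t^2+2tb+2ab)\le L(a+b)^2.\qquad\blacksquare$$

The optimal rule needs an estimate of a mean that relies only on second moments.

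**Lemma B.1** *Let $W_1,\dots,W_{N_0}$ be independent with mean $\mu$, and let their second moments average at most $V$. Let $\ell\ge1$. There is an estimate $\hat\mu$, using only the $W_i$, $V$ and $\ell$, such that*
$$\mathbb E\Big(|\hat\mu-\mu|-2\sqrt{V\ell/N_0}\Big)_+\le2e^{-\ell}\sqrt{V/N_0}.$$

PROOF: Let $\alpha=\sqrt{\ell/(N_0V)}$, let $\tau$ be clipping at 1, and put $\hat\mu=(\alpha N_0)^{-1}\sum_i\tau(\alpha W_i)$. For all real $t$ we have $e^{\tau(t)}\le1+t+t^2$, and $\tau$ is odd. Therefore
$$\mathbb Ee^{\pm\alpha N_0(\hat\mu-\mu)}\le e^{\alpha^2N_0V}=e^\ell .$$
Since $t_+\le e^t$, we get $\mathbb E(\alpha N_0|\hat\mu-\mu|-2\ell)_+\le2e^{-\ell}$. Divide by $\alpha N_0$. ∎

The upper bounds of theorems 3.3 and 4.1 follow from the next result.

**Theorem B.2** *Let the system be $L$-continuous. Let $\mathcal T$ be a class of functions bounded by $B$, with an interpolation scheme of accuracy $\omega$ and a pilot of accuracy $a$. Put $v=\sigma_0^2+B^2$. With six batches, the following prices are attainable uniformly over $f\in\mathcal T$, up to factors depending only on $\Lambda$.*

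*(a) By a rule that knows $F$:*
$$L\sqrt{\frac v{N_0}}\,\|a\|_*+L\omega^2+L\omega\Big(\sum_ja_j^2\int|\phi_j|\,dF\Big)^{1/2}.$$

*(b) By a rule that does not know $F$, if $|g|\le B$ for all $g\in\mathcal H$ and $0<\delta\le\omega$:*
$$LB\delta+L\sqrt{\frac v{N_0}}\,\big(\|a\|_*+I_\delta\big),\qquad I_\delta=\int_\delta^\omega\sqrt{1+\log M(t)}\,dt .$$

PROOF: We build a finite tree of candidate targets, estimate the change in error along each edge, and select a node.

*Step 1: the root.* Run the pilot on five batches. Let $\hat\theta_j$ be the median of the five values in coordinate $j$, clipped at $B$. Its error exceeds $t$ only if at least three of the five errors do, which has probability at most $10(a_j/t)^6$. Integrating gives
$$\mathbb E(\hat\theta_j-f(\xi_j))^4\le21a_j^4.\tag{5}$$
The root is $\hat f=\sum_j\hat\theta_j\phi_j$. It satisfies $|\hat f|\le\Lambda B$ and, by Cauchy–Schwarz,
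$$\mathbb E\|\hat f-f\|^2\lesssim\omega^2+\sum_ja_j^2\int|\phi_j|\,dF.\tag{6}$$

*Step 2: the tree.* Let $\delta_k=2^k\omega$ for $k\ge0$. There is a node $(k,r)$ for each nonzero $r\in\mathbb Z^m$ with $|r|_\infty\le2B/\delta_k$. It represents the function $\hat f+\delta_k\sum_jr_j\phi_j$, and we use the same symbol for a node and its function. Its parent is $(k+1,[r/2])$, or the root if $[r/2]=0$.

Give the node $\nu=(k,r)$ the length $\lambda_\nu=\Lambda\delta_k$. This bounds its sup-norm distance from its parent. Put
$$\pi_{kj}=\min\{1,(a_j/\delta_k)^3\},\qquad Q_k=\sum_j\pi_{kj},$$
and give the node the code length
$$\ell_\nu=Q_k+\sum_{j:\,r_j\ne0}\log\frac{4r_j^2}{\pi_{kj}}\ \ge1 .$$
Let $J(\nu)$ be the sum of $\lambda\sqrt\ell$ over the non-root nodes on the path from $\nu$ to the root.

For $f'\in\mathcal T$, let $\nu(f')$ be the node $(0,r)$ with $r_j=[(f'(\xi_j)-\hat\theta_j)/\omega]$, or the root if $r=0$. Then $\|\nu(f')-f'\|_\infty\le(1+\Lambda)\omega$. We claim that, for any fixed $f'\in\mathcal T$ with $\|f'-f\|_\infty\le2\omega$,
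$$\sum_\nu\lambda_\nu e^{-\ell_\nu}\lesssim\|a\|_*,\qquad \mathbb EJ(\nu(f'))\lesssim\|a\|_*.\tag{7}$$

Put $\psi(t)=\min(t,t^3)$ and $\Psi_k=\sum_j\psi(a_j/\delta_k)$, so that $\Psi_k\ge Q_k$. For any $b>0$, summing two geometric series gives $\sum_k\delta_k\sqrt{\psi(b/\delta_k)}\lesssim b$. Grouping the $a_j$ as in (3), we obtain
$$\sum_k\delta_k\sqrt{\Psi_k}\le\sum_i\sqrt{m_i}\sum_k\delta_k\sqrt{\psi(2^{i+1}/\delta_k)}\lesssim\|a\|_*.\tag{8}$$

Since $\sum_{i\ne0}1/(4i^2)<1$, the sum of $e^{-\ell_\nu}$ over level $k$ is at most
$$e^{-Q_k}\Big(\prod_j(1+\pi_{kj})-1\Big)\le1-e^{-Q_k}\le\sqrt{Q_k}.$$
With (8), this proves the first half of (7).

For the second half, consider the ancestor of $\nu(f')$ at level $k$, with $r=0$ if the path has already reached the root. It has $|r_j|\le|f'(\xi_j)-\hat\theta_j|/\delta_k$. Write $t=a_j/\delta_k$. By (5) and $a_j\ge\omega$, we have $\mathbb Er_j^4\lesssim t^4$.

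If $t\ge1$, the $j$th logarithmic term in the code length is at most $2|r_j|$. If $t<1$, it is at most $(2+3/t)r_j^4$. In both cases its mean is $\lesssim\psi(t)$. The mean code length at level $k$ is therefore $\lesssim\Psi_k$. Jensen's inequality and (8) complete the proof of (7).

*Step 3: finer nodes for (b).* In case (a), and in case (b) when $\delta>\omega/2$, keep the tree as it is and put $\nu^*=\nu(f)$.

Otherwise we may assume $I_\delta<\infty$. Let $t_i=2^{-i}\omega$ for $0\le i\le i_*$, where $2\delta\le t_{i_*}<4\delta$. For each $i$, fix in advance a minimal $t_i$-net in $\mathcal T$, and add its elements as new nodes with code length $1+\log M(t_i)$. Attach each $f'$ in the net with $i=0$ to $\nu(f')$, with length $(1+\Lambda)\omega$. For $i\ge1$, attach each element to a nearest element of the preceding net, with length $t_{i-1}$.

Let $\nu^*$ be an element of the last net nearest to $f$. Its ancestor in the first net is nonrandom and lies within $\sum_it_i\le2\omega$ of $f$. The new nodes add at most a constant multiple of
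$$\sum_it_i\sqrt{1+\log M(t_i)}\le2I_\delta$$
to $J(\nu^*)$ and to $\sum_\nu\lambda_\nu e^{-\ell_\nu}$. Setting $I_\delta=0$ in case (a), we have in all cases
$$\sum_\nu\lambda_\nu e^{-\ell_\nu}+\mathbb EJ(\nu^*)\lesssim\|a\|_*+I_\delta.\tag{9}$$
In case (b) we also have $\|\nu^*-f\|_\infty\lesssim\delta$. The node $\nu^*$ is used only in the analysis.

*Step 4: estimation along edges.* Condition on $z$ and the first five batches. Write $g_\nu=\mathcal A(z,\nu(z))$, and let $\bar\nu$ be the parent of $\nu$. For an example $(x,y)$ in the sixth batch, define
$$\begin{aligned}
\text{(a)}\quad&S(\nu)=2(g_\nu,\hat f-f),&&W=2(g_\nu-g_{\bar\nu})(x)\,(\hat f(x)-y);\\
\text{(b)}\quad&S(\nu)=\|g_\nu-f\|^2,&&W=(g_\nu-g_{\bar\nu})(x)\,(g_\nu(x)+g_{\bar\nu}(x)-2y).
\end{aligned}$$
In both cases $W$ has mean $\mu_\nu=S(\nu)-S(\bar\nu)$. Since $\|g_\nu-g_{\bar\nu}\|\le L\lambda_\nu$, its second moments average at most $4(1+\Lambda)^2vL^2\lambda_\nu^2$.

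Let $\hat\mu_\nu$ be the estimate of lemma B.1 with this bound and $\ell=\ell_\nu$. Put $\kappa=2(1+\Lambda)L\sqrt{v/N_0}$ and
$$Z=\sum_\nu\big(|\hat\mu_\nu-\mu_\nu|-2\kappa\lambda_\nu\sqrt{\ell_\nu}\big)_+ .$$
The lemma gives $\mathbb EZ\le2\kappa\sum_\nu\lambda_\nu e^{-\ell_\nu}$.

Let $\hat S(\nu)$ be the sum of $\hat\mu+2\kappa\lambda\sqrt\ell$ along the path from $\nu$ to the root. The true means telescope, so for every node
$$-Z\le\hat S(\nu)-S(\nu)+S(\hat f)\le4\kappa J(\nu)+Z.\tag{10}$$
Put $U=2Z+4\kappa J(\nu^*)$. Removing the conditioning and using (9), we get $\mathbb EU\lesssim\kappa(\|a\|_*+I_\delta)$.

*Step 5: selection.* In case (b), output $g_{\hat\nu}$, where $\hat\nu$ minimizes $\hat S$. By (10), $S(\hat\nu)\le S(\nu^*)+U$. Boundedness and continuity give
$$S(\nu^*)-\|g_0-f\|^2\le4BL\|\nu^*-f\|_\infty\lesssim LB\delta .$$
Taking expectations proves (b).

In case (a), the rule can compute
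$$D(\nu)=\min\big\{\|\mathcal A(z,u)-\hat f\|^2:\ |u-\nu(z)|_\infty\le(1+\Lambda)\omega\big\}.$$
Let $\hat\nu$ minimize $D+\hat S$, and output a hypothesis $g$ that attains $D(\hat\nu)$. The labels $f(z)$ are admissible for $\nu^*$, so $D(\nu^*)\le\|g_0-\hat f\|^2$. Both $\|g-g_{\hat\nu}\|$ and $\|g_0-g_{\nu^*}\|$ are at most $L(1+\Lambda)\omega$. By (4) and then (10),
$$\begin{aligned}
\|g-f\|^2-\|g_0-f\|^2&\le D(\hat\nu)+S(\hat\nu)-D(\nu^*)-S(\nu^*)+4L(1+\Lambda)\omega\|\hat f-f\|\\
&\le U+4L(1+\Lambda)\omega\|\hat f-f\|.
\end{aligned}$$
Take expectations and use (6). ∎

PROOF OF THEOREM 3.3: Let $\mathcal T$ be the class of all targets allowed by the theorem. Take $\xi_j$ in cell $j$, and let $\phi_j$ be the indicator of that cell, so that $\Lambda=1$. In part (a), put $p=P$.

As pilot, use the average label in each cell, or 0 if the cell is empty. Let $N_j$ count the examples of a batch in cell $j$. By symmetry of the inputs, the noise contributes at most
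$$\sigma_0^2\,\mathbb E\frac{\mathbf 1\{N_j>0\}}{N_j}\le\sigma_0^2\,\mathbb E\frac2{N_j+1}\le\frac{2\sigma_0^2}{N_0P_j}$$
to the mean squared error. An empty cell contributes at most $B^2(1-P_j)^{N_0}\le B^2/(N_0P_j)$, and the variation of $f$ contributes at most $\omega^2$. We may therefore take
$$a_j=\omega+\sqrt{\frac{2v}{N_0p_j}},\qquad\text{so that}\qquad\|a\|_*=\omega\sqrt m+\sqrt{\frac{2v}{N_0}}\,\Gamma(p).$$
Since $m\le\Gamma(p)$, we have $\sqrt{v/N_0}\,\|a\|_*\lesssim\omega^2+v\Gamma(p)/N$. Part (b) now follows from theorem B.2(b) with $\delta=\omega$, because there we may assume $\omega\le2B$.

When $p=P$ we also have $\sum_ja_j^2P_j\lesssim\omega^2+vm/N$. So theorem B.2(a) gives the price
$$\lesssim L\big(\omega^2+(\sigma^2+B^2)\Gamma(P)/N\big).\tag{11}$$
We use the seventh batch to remove $B^2$.

On each cell, let $\tilde f$ be a median label of that batch, clipped at $B$, or 0 if the cell is empty. Call an example bad if $|\epsilon_i|>2\sigma_0$, and good otherwise. By Chebyshev's inequality, the expected number of bad examples in cell $j$ is at most $N_0P_j/4$. Counting within that cell, independence gives
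$$\mathbb E\,3^{(\#\text{bad}-\#\text{good})/2}\le\exp\big(-(1-\sqrt3/2)N_0P_j\big)\le e^{-N_0P_j/8}.$$
Thus, outside an event of probability at most $me^{-NP_1/104}$, every cell has a strict majority of good examples. In that case $\|f-\tilde f\|_\infty\le B':=\omega+2\sigma_0$.

Condition on $\tilde f$. Apply the rule behind (11), with $B'$ in place of $B$, to the labels $y_i-\tilde f(x_i)$ and the system
$$\mathcal A'(z,u)=\mathcal A\big(z,\ u+\tilde f(z)\text{ clipped at }B\big)-\tilde f .$$
Add $\tilde f$ to its output. The system $\mathcal A'$ is $L$-continuous, and its noiseless error for the target $f-\tilde f$ is $\mathcal E_n(0)$. Outside the exceptional event, (11) and $\Gamma(P)\le1/P_1\le N$ give a price $\lesssim L(\omega^2+\sigma^2\Gamma(P)/N)$.

In all cases the output is within $2LB$ of $g_0$. Its test error therefore exceeds that of $g_0$ by at most $4LB(LB+\|g_0-f\|)$. The exceptional event is independent of $z$, so it contributes at most $R_N$. ∎

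We turn to the lower bounds. Let $s$ be uniform on $\{-1,1\}^m$. Suppose that flipping any one sign changes the law of the observations by a divergence of at most $1/2$. The total variation is then at most $1/2$, so every statistic $t\in[-1,1]^m$ satisfies
$$\mathbb E\,s_jt_j\le\tfrac12\qquad(1\le j\le m).\tag{12}$$

**Theorem B.3** *Let $\phi_1,\dots,\phi_m$ take values in $[0,1]$ and have disjoint supports. Put $p_j=\|\phi_j\|^2$, and suppose $nF(\phi_j=1)\ge2$ for all $j$. Let $\phi_0$ have norm 1 and be orthogonal to them. For Gaussian noise of variance $\sigma^2$, there is an $L$-continuous system for which every procedure with output in $\mathcal H$ has price at least $L\sigma^2\Gamma(p)/(128N)$ at some target $\sum_j\pm a_j\phi_j$, where $0<a_j\le\sigma/(2\sqrt{Np_j})$.*

Theorem 3.4 is the case in which the $\phi_j$ are the indicators of the cells.

PROOF: Let $a_j$ be the largest integer power of 2 not exceeding $\sigma/(2\sqrt{Np_j})$. Let $m_k$ count the indices with $a_j=2^k$, and for those indices put $w_j=2^k/\sqrt{m_k}$. By (3),
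$$\sum_jw_j=\sum_k2^k\sqrt{m_k}\ge\frac{\sigma\Gamma(p)}{4\sqrt N},\qquad a_j\sqrt{p_j}\ge\frac\sigma{4\sqrt N}.\tag{13}$$
The targets are $f_s=\sum_js_ja_j\phi_j$. The model consists of the functions
$$g_t=\frac L4\left(\sum_jw_jt_j\frac{\phi_j}{\sqrt{p_j}}+\Big(2|w|_2^2-\sum_jw_j^2t_j^2\Big)^{1/2}\phi_0\right),\qquad t\in[-1,1]^m .$$
They all have the same norm, so
$$\|g_t-f_s\|^2=\text{const}-\frac L2\sum_jw_ja_j\sqrt{p_j}\,s_jt_j.\tag{14}$$

The algorithm reads $b_j$, the label of the first input at which $\phi_j=1$. If there is no such input, it sets $b_j=a_j$. Let $\chi$ equal 1 on $[0,\frac12]$, vanish on $[1,\infty)$, and be linear in between. The algorithm returns $g_t$ with
$$t_j=\operatorname{sign}(b_j)\,\chi(\rho/a_j),\qquad\rho=\max_i\big||b_i|-a_i\big| .$$

We check continuity. If $b_j=0$, then $\chi(\rho/a_j)=0$, so the signs may be treated as constant on each closed orthant. The function $\rho\mapsto2^k\chi(\rho/2^k)$ has slope $-2$ on $(2^{k-1},2^k)$ and is constant on either side. These intervals are disjoint. Hence, for $b,b'$ in one closed orthant,
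$$\Big(\sum_jw_j^2(t_j-t_j')^2\Big)^{1/2}\le\sum_k2^k\big|\chi(\rho/2^k)-\chi(\rho'/2^k)\big|\le2|\rho-\rho'|\le2|b-b'|_\infty .$$
Cutting a segment at the coordinate hyperplanes extends the resulting bound to all $b,b'$. The map $y\mapsto(2|w|_2^2-|y|_2^2)^{1/2}$ is 1-Lipschitz on $|y|_2\le|w|_2$. The continuity constant of the system is therefore at most $(L/4)\cdot2\sqrt2<L$.

On noiseless labels $\rho=0$. Then $t_j=s_j$ whenever some input has $\phi_j=1$, and $t_j=1$ otherwise. For uniform $s$, this gives $\mathbb Es_jt_j\ge1-e^{-2}>3/4$.

For noisy data, flipping $s_j$ gives divergence $2Na_j^2p_j/\sigma^2\le1/2$, so (12) applies to every procedure. By (13) and (14), the price averaged over $s$ is at least
$$\frac L2\cdot\frac14\cdot\frac\sigma{4\sqrt N}\cdot\frac{\sigma\Gamma(p)}{4\sqrt N}=\frac{L\sigma^2\Gamma(p)}{128N}.\qquad\blacksquare$$

PROOF OF PROPOSITION 3.5: Let $\phi_0$ have norm 1 and be orthogonal to the indicators of the cells. Put $k=\lceil(4K)^{1/m}\rceil$ and $\eta=\sigma/(2k\sqrt N)$. For $\theta\in\{\eta,2\eta,\dots,k\eta\}^m$, let $f_\theta$ equal $\theta_j$ on cell $j$. Define the $L$-continuous algorithm
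$$\mathcal A_\theta(z,u)=\big(1-L(\eta/2-|b-\theta|_\infty)_+\big)\phi_0,$$
where $b_j$ is the first label in cell $j$, or 0 if there is none.

Relative to $\phi_0$, an output gains at most $G=1-(1-L\eta/2)^2$ in test error, and $G\ge L\eta/2$. On noiseless labels from $f_\theta$, the full gain occurs whenever every cell is occupied. This has probability at least $1-me^{-n/m}\ge3/4$.

Run the rule with target 0 and an algorithm that always returns $\phi_0$. Each run enters at most one of the $k^m\ge4K$ disjoint cubes $\{|b-\theta|_\infty<\eta/2\}$. So some cube, centred at $\theta$ say, is entered with probability at most $1/4$.

Changing the target to $f_\theta$ gives divergence at most $1/8$, which raises this probability to at most $1/2$. Changing the algorithm to $\mathcal A_\theta$ has no effect until the cube is entered. The expected gain of the rule is thus at most $G/2$, and its price is at least $G/4\ge L\eta/8$. ∎

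PROOF OF THEOREM 4.1: In each part we divide $[0,1]^d$ into cubes of side $h$.

*Upper bounds.* Take $1/h=\lceil N^{1/(2\beta+d)}\rceil$. Fix points of the open unit cube at which interpolation by polynomials of degree at most $q$ is uniquely solvable. Rescale these points and their Lagrange basis to each small cube. By Taylor's theorem, this is an interpolation scheme for $\mathcal T_\beta$ with $\Lambda\lesssim1$, $m\asymp h^{-d}$ and $\omega\asymp h^\beta$.

For the pilot, let $\Phi$ be the vector of basis functions of one cube, and put
$$\hat G=\frac1{N_0h^d}\sum_i\Phi(x_i)\Phi(x_i)^T .$$
The density bounds give $\mathbb E\hat G\succeq\gamma I$ for a constant $\gamma>0$. They also give each entry a variance $\lesssim1/(N_0h^d)$. If $\hat G\succeq\gamma I/2$, use the coefficients $\hat G^{-1}(N_0h^d)^{-1}\sum_i\Phi(x_i)y_i$. Otherwise use 0.

By Chebyshev's inequality, the second case has probability $\lesssim1/(N_0h^d)$. In the first case the error is at most
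$$\frac2{\gamma N_0h^d}\Big|\sum_i\Phi(x_i)\big(r(x_i)+\epsilon_i\big)\Big|_2,$$
where $r$ is the interpolation error and $|r|\le\omega$. The mean squared error is therefore $\lesssim\omega^2+1/(N_0h^d)\asymp h^{2\beta}$.

We can thus take all $a_j\asymp h^\beta$, which gives $\|a\|_*/\sqrt N\asymp h^{2\beta}$. Theorem B.2(a) proves the upper bound in (a).

For (b), use theorem B.2(b) with $\delta=N^{-\beta/d}$. The entropy bound gives
$$\frac{I_\delta}{\sqrt N}\lesssim\frac1{\sqrt N}\int_\delta^\omega t^{-d/(2\beta)}dt\lesssim\begin{cases}h^{2\beta},&d<2\beta,\\N^{-1/2}\log N,&d=2\beta,\\N^{-\beta/d},&d>2\beta.\end{cases}$$
In each case the right side also bounds $\delta$ and $h^{2\beta}$, up to a constant.

*Lower bound when $F$ is known.* Fix a smooth function $\phi$ with values in $[0,1]$, supported in the open unit cube and equal to 1 on a smaller cube. Choose it symmetric under $x_1\mapsto1-x_1$. Let $\phi_1,\dots,\phi_m$ be its rescaled copies in the $m=h^{-d}$ cubes. There is $c_0>0$ such that all the functions $a\sum_j\pm\phi_j$ lie in $\mathcal T_\beta$ when $0\le a\le c_0h^\beta$.

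Let $F$ be uniform, $\phi_0=\sqrt2\sin(2\pi x_1/h)$ and $1/h=\lfloor c_1N^{1/(2\beta+d)}\rfloor$. Apply theorem B.3 with $L/2$ in place of $L$, so that the system is $L$-continuous for every admissible density. For small $c_1$ its targets lie in $\mathcal T_\beta$. Its hypotheses are uniformly $O(h^\beta)$, hence bounded by 1 for large $N$. The price is
$$\gtrsim h^{-d}/N\asymp N^{-2\beta/(2\beta+d)} .$$
This bound also applies when $F$ is unknown.

*Lower bound when $F$ is unknown.* Now choose $h\asymp N^{-1/d}$ so that each set $\{\phi_j=1\}$ has volume at least $2/N$. Put $a=c_0h^\beta$ and $\zeta_j=\phi_j\sin(2\pi x_1/h)$. By symmetry, $\zeta_j$ integrates to zero over its cube and over $\{\phi_j=1\}$. Also $\int\zeta_j^2\,dx=c_2/m$ for a constant $c_2>0$.

For a constant $0<\eta\le1/2$, define
$$f_s=a\sum_js_j\phi_j,\qquad dF_s=\Big(1+\eta\sum_js_j\zeta_j\Big)dx,\qquad g_t=\frac12-La\sum_jt_j\zeta_j .$$
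The model is $\{g_t:t\in[-1,1]^m\}$, which is bounded by 1 for large $N$. The algorithm takes the first label on $\{\phi_j=1\}$, divides it by $a$, and clips it at 1 to obtain $t_j$. If there is no such label, it sets $t_j=0$. This system is $L$-continuous for every $F$. Uniformly in $s$ and $t$,
$$\int(g_t-f_s)^2dF_s=\int(\tfrac12-f_s)^2dF_s-\frac{La\eta c_2}m\sum_js_jt_j+O(a^2).$$

On noiseless labels, $\mathbb Es_jt_j\ge1-e^{-2}>3/4$. A rule sees $2N$ inputs and $N$ noisy labels. For Gaussian noise, flipping $s_j$ changes their law by a divergence of at most
$$16Nh^d\eta^2+2Nh^da^2/\sigma^2 .$$
Here the first term bounds the contribution of the inputs by their $\chi^2$ divergence. Since $Nh^d\asymp1$ and $a\to0$, the sum is at most $1/2$ for a small fixed $\eta$ and all large $N$. By (12), the price averaged over $s$ is at least
$$La\eta c_2/4-O(a^2)\gtrsim N^{-\beta/d}.\qquad\blacksquare$$
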